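# FPT Algorithms for Maximin Share Scheduling from the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fair allocation of jobs with processing times, deadlines and values of either sign. Jansen, Lassota, Tutas and Vetta showed that deciding whether a maximin share allocation exists, and finding a best multiplicative, additive or welfare approximation, are fixed-parameter tractable under three parameterizations. Two of their three algorithms rely on a solver for $n$-fold integer programs.

We give a short, self-contained proof of this theorem. It uses no integer programming, linear programming or matching, only the pigeonhole principle and dynamic programming. For two parameterizations our bounds have a better dependence on the parameters. For the one involving groups of jobs the dependence is worse.

Separately, we revisit the accompanying lower bounds for the problem of meeting prescribed value targets. One case that was claimed to be NP-hard for constant parameters is then solvable in polynomial time. We show that it is W[1]-hard.

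## 1 Introduction

Suppose a courier firm must divide a year of deliveries among three drivers. Every delivery has to be on time, and every driver should end up with a fair share. How can the firm search through so many schedules? One thing is certain before the search begins: among any four identical deliveries, two will go to the same driver. The firm therefore loses nothing by tying two of them together in advance.

We show that repeating this observation proves the main tractability theorem of Jansen, Lassota, Tutas and Vetta [13]. We first recall their model.

### 1.1 The Model

There are $m$ machines and a set $\mathcal J$ of $n\ge2$ jobs. Job $j$ has a processing time $p_j\in\mathbb Z_{\ge0}$, a deadline $d_j\in\mathbb Z_{\ge0}$, and a value $v_i(j)\in\mathbb Z$ to each machine $i$. Values are additive. The jobs are partitioned into *groups*, such as days, which are scheduled independently from time $0$. There may be just one group.

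Let $\mathcal D$ be the set of pairs $(G,D)$ in which $G$ is a group and $D$ is the deadline of a job in $G$. A bundle $S\subseteq\mathcal J$ is *feasible* if one machine can finish all its jobs on time. Equivalently,

$$\sum_{j\in S\cap G,\ d_j\le D}p_j\le D\qquad\text{for all }(G,D)\in\mathcal D.\tag{1}$$

Indeed, the jobs in this sum must all finish by time $D$. Conversely, if (1) holds, we can run the jobs of each group in order of deadline. A *feasible allocation* is a partition $(\mathcal J_1,\dots,\mathcal J_m)$ of $\mathcal J$ into feasible, possibly empty, bundles. The *maximin share* of machine $i$ is

$$\mu_i=\max_{(\mathcal J_1,\dots,\mathcal J_m)\text{ feasible}}\ \min_{k\in[m]}v_i(\mathcal J_k).$$

Suppose machine $i$ receives value $u$. Its *shortfall* is $\delta_i(u)=\max\{\mu_i-u,0\}$. Its *approximation factor* $\alpha_i(u)$ is the supremum of the $\alpha$ with $u\ge\alpha\mu_i$ when $\mu_i\ge0$, and of the $\alpha>0$ with $u\ge\mu_i/\alpha$ when $\mu_i<0$. Explicitly,

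$$\alpha_i(u)=\begin{cases}u/\mu_i&\text{if }\mu_i>0,\\ +\infty&\text{if }\mu_i\le0\le u,\\ \mu_i/u&\text{if }\mu_i<0\text{ and }u<0,\\ -\infty&\text{if }u<0=\mu_i.\end{cases}$$

We use only that $\alpha_i$ is nondecreasing and easy to evaluate, so other conventions, such as capping it at $1$, work equally well. There are four problems.

- **MMS:** decide whether some feasible allocation has $v_i(\mathcal J_i)\ge\mu_i$ for all $i$.
- **×-MMS:** find a feasible allocation maximizing $\min_i\alpha_i(v_i(\mathcal J_i))$.
- **+-MMS:** find a feasible allocation minimizing $\max_i\delta_i(v_i(\mathcal J_i))$.
- **wf-MMS:** find a feasible allocation minimizing $\sum_i\delta_i(v_i(\mathcal J_i))$.

The shares are not part of the input. If no allocation is feasible, an algorithm must report this.

Besides $n$ and $m$, the parameters are the largest processing time $p_{\max}$, the largest absolute value $v_{\max}$, the largest group size $g_{\max}$, and the number of deadlines $\#d=|\mathcal D|$. Thus deadlines on different days count as different. The algorithm of [13] that uses $\#d$ is for a single group, where this is the usual count.

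### 1.2 Our Results

A problem is *fixed-parameter tractable* (FPT) if it can be solved in time $f\cdot\mathrm{poly}(|I|)$, where $|I|$ is the input size and $f$ is a computable function of the parameters. Our main contribution is an elementary proof of the first meta-theorem of [13].

**Meta-Theorem 1.** *Each of MMS, ×-MMS, +-MMS and wf-MMS is FPT for each of the parameter sets (i) $\{n\}$, (ii) $\{m,v_{\max},g_{\max}\}$ and (iii) $\{m,\#d,p_{\max},v_{\max}\}$.*

The proof uses no outside result. Its running times compare with those of [13] as follows.

- In (i), all four problems take time $3^n\,\mathrm{poly}(|I|)$. The earlier bound for wf-MMS was $O(n^nm^3)$.
- In (ii) and (iii), the number of arithmetic operations remains nearly linear in $n$.
- In (iii), the exponent in $f$ falls from $O(m^3\,\#d^2)$ to $O(m^2\,\#d)$. In (ii), our $f$ is larger than the one given by an $n$-fold solver.

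The second meta-theorem of [13] says that no parameter can be dropped. It is independent of the first, and its reductions concern the *target problem*: given $\varphi\in\mathbb Z^m$, is there a feasible allocation with $v_i(\mathcal J_i)\ge\varphi_i$ for all $i$? We prove the following version.

**Meta-Theorem 2.** *Let $X$ be a proper subset of one of the three parameter sets. If $X\ne\{m,p_{\max},v_{\max}\}$, the target problem is not FPT for $X$ unless $\mathrm P=\mathrm{NP}$. If $X=\{m,p_{\max},v_{\max}\}$, it is not FPT for $X$ unless $\mathrm{FPT}=\mathrm W[1]$.*

This is narrower than the wording in [13], which names the four MMS problems and assumes only $\mathrm P\ne\mathrm{NP}$. Section 6 explains why the argument given there fails for $\{m,p_{\max},v_{\max}\}$.

### 1.3 Related Work

Maximin shares were introduced by Budish [4], and optimal maximin share allocations by Aziz et al. [1]. Bredereck et al. [3] applied $n$-fold integer programming to fair division. Parts (ii) and (iii) are proved in [13] with the $n$-fold algorithm of Cslovjecsek et al. [6].

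Sorting the input into boundedly many types is a standard step; see [3, 8]. It is usually followed by Lenstra's algorithm for integer programs with few variables [17]. That route also works here, but it exchanges one substantial solver for another.

Can the solver itself be made simple? The problem in our Lemma 4 is a *combinatorial $n$-fold* program, and several algorithms with running times of the same form are known. Rohwedder [19] and Gupta et al. [10] combine a balanced ordering of the blocks with the Steinitz lemma. Jansen, Ohnesorge and Schumacher [14] enumerate truncations of lexicographically minimal solutions and complete them by integer programming in low dimension.

Closest to our argument is the algorithm of Jansen, Kahler, Pirotton and Tutas [11], which builds on Jansen and Rohwedder [15]. It already uses parity to split a solution into a small part and twice a smaller solution, and that idea is theirs. Their proof uses the Eisenbrand–Shmonin support bound, an integer programming routine for the small parts, explicit formulas for the intermediate right-hand sides, and a separate reduction for negative entries. We need none of these, although their result is stronger in that it also optimizes a linear objective.

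Two further ingredients are classical. Merging two equal items into one of twice the size is a knapsack technique; see Lawler [16]. Subtracting, halving and rounding a right-hand side is the transition rule of the automata for linear inequalities of Boudet and Comon [2]. A similar recursion drives the counting algorithm of Dadush et al. [7]. Our contribution is to combine these ideas into a complete proof of Meta-Theorem 1 that needs nothing else.

## 2 Overview

Parts (i), (ii) and (iii) of Meta-Theorem 1 are proved in Sections 3, 4 and 5. Section 6 contains the lower bounds and is not needed for the algorithms.

Most of our tasks are cases of one *bottleneck problem*: for nondecreasing functions $h_1,\dots,h_m$, find a feasible allocation maximizing $\min_k h_k(v_k(\mathcal J_k))$.

- To compute $\mu_i$, give every machine the valuation $v_i$ and take $h_k(u)=u$. No parameter increases.
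- To solve ×-MMS, take $h_k=\alpha_k$.
- To solve +-MMS, take $h_k=-\delta_k$. The answer to MMS is yes exactly when this optimum is $0$.

It therefore suffices to solve these bottleneck problems, and to solve wf-MMS when the shares are known. For the parameter $n$, one recurrence does both. For the other parameter sets we use the following problem.

A *menu* is a nonempty finite subset of $\mathbb Z^r$. For a list $\mathcal L=(A_1,\dots,A_N)$ of menus, let

$$\Sigma(\mathcal L)=\{a_1+\dots+a_N: a_t\in A_t\text{ for all }t\},$$

with $\Sigma(\mathcal L)=\{0\}$ for the empty list. We say that $\mathcal L$ *reaches* $b\in\mathbb Z^r$ if some $s\in\Sigma(\mathcal L)$ satisfies $s\ge b$ in every coordinate. The *variety* of $\mathcal L$ is the sum of the cardinalities of its distinct menus.

Let $r\ge m$ and $c\in\mathbb Z^{r-m}$. The pair $(\mathcal L,c)$ *represents* an instance if, for every $\varphi\in\mathbb Z^m$,

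$$\mathcal L\text{ reaches }(\varphi,c)\iff\text{some feasible allocation has }v_i(\mathcal J_i)\ge\varphi_i\text{ for all }i,$$

and such an allocation can be read off from the chosen vectors. We use one menu per group in (ii) and one menu per job in (iii). The lists may be long, but the parameters bound their dimension, entries and variety.

## 3 FPT algorithm with parameter $n$

We use the standard dynamic program over subsets, as does [13]. By storing objective values in its table, we cover all the objectives without binary search or matchings.

**Theorem 1.** *The shares can be computed, and all four problems solved, in time $3^n\,\mathrm{poly}(|I|)$.*

*Proof.* For a bottleneck problem let $\oplus$ be the minimum. For wf-MMS let $\oplus$ be addition and $h_k=-\delta_k$. Define $F_k(S)$ as the maximum of

$$h_1(v_1(\mathcal J_1))\oplus\dots\oplus h_k(v_k(\mathcal J_k))$$

over partitions of $S\subseteq\mathcal J$ into $k$ feasible bundles. Leave it undefined if there is no such partition. Then $F_1(S)=h_1(v_1(S))$ for feasible $S$. Since $\oplus$ is monotone,

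$$F_k(S)=\max_T\ \bigl(F_{k-1}(S\setminus T)\oplus h_k(v_k(T))\bigr),$$

where $T$ ranges over the feasible subsets of $S$ for which $F_{k-1}(S\setminus T)$ is defined. There are $3^n$ pairs $T\subseteq S$ for each $k$. If $F_m(\mathcal J)$ is undefined, no allocation is feasible. Otherwise, tracing back the maximizers gives an optimal one. ∎

## 4 FPT algorithm for group instances with parameters $m,g_{\max},v_{\max}$

We first express the instance by menus.

**Lemma 2.** *Let $\Delta=\max\{1,g_{\max}v_{\max}\}$ and $U=(2\Delta+1)^m$. With $m^{g_{\max}}\,\mathrm{poly}(m,g_{\max})\cdot n$ operations we can either detect that no allocation is feasible, or represent the instance by at most $n$ menus in $\{-\Delta,\dots,\Delta\}^m$ of variety at most $U2^U$.*

*Proof.* For each group, try all assignments $(G_1,\dots,G_m)$ of its jobs to the machines. Its menu consists of the vectors $(v_1(G_1),\dots,v_m(G_m))$ of the feasible assignments, each stored with one assignment that produces it. If some group has no feasible assignment, no allocation is feasible.

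Otherwise, as groups are independent, $\Sigma(\mathcal L)$ is exactly the set of value vectors of feasible allocations. So $\mathcal L$ represents the instance, with $r=m$ and $c$ empty. Every menu is a subset of the same $U$-element box, which bounds the variety. ∎

#### Solving the menu problem

The next two lemmas take the place of the $n$-fold solver.

**Lemma 3 (Pairing).** *Let $\mathcal L$ be a list of $N$ menus of variety at most $K$. We can form lists $\mathcal R$ and $\mathcal L'$ of menus from $\mathcal L$, of lengths at most $K$ and $N/2$ respectively, such that*

$$\Sigma(\mathcal L)=\{s+2s': s\in\Sigma(\mathcal R),\ s'\in\Sigma(\mathcal L')\}.\tag{2}$$

*Proof.* Start with $\mathcal R=\mathcal L$ and $\mathcal L'$ empty, so that (2) holds. While some menu $A$ occurs in $\mathcal R$ more than $|A|$ times, delete two copies of $A$ from $\mathcal R$ and append one copy to $\mathcal L'$.

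This step preserves (2). By the pigeonhole principle, any choice from more than $|A|$ copies of $A$ takes some vector $a$ twice. The copies are interchangeable, so we may assume that it takes $a$ from the two deleted ones. Taking $a$ from the new copy in $\mathcal L'$ contributes the same $2a$. Conversely, a vector taken from the new copy can instead be taken from both deleted copies.

At the end, each menu $A$ occurs in $\mathcal R$ at most $|A|$ times, and each entry of $\mathcal L'$ has used up two entries of $\mathcal L$. ∎

**Lemma 4 (Halving).** *Let $\Delta\ge1$, and let $\mathcal L$ be a list of $N\ge1$ menus in $\{-\Delta,\dots,\Delta\}^r$ of variety at most $K$. Given $b_0\in\mathbb Z^r$, we can find a choice of vectors that reaches $b_0$, or report that none does, with $(2K\Delta+1)^{O(r)}N$ arithmetic operations.*

*Proof.* Put $W=2K\Delta$. Call a subset of $\mathbb Z^r$ *narrow* if any two of its elements differ by at most $W$ in each coordinate. A narrow set has at most $(W+1)^r$ elements. We solve a slightly more general problem: does $\mathcal L$ reach some element of a given narrow set $B$? Initially $B=\{b_0\}$.

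If $\mathcal L$ is empty, check whether some $b\in B$ satisfies $b\le0$. Otherwise apply Lemma 3. Since $\mathcal R$ has at most $K$ menus, the set of sums of each prefix of $\mathcal R$ is narrow. We can thus compute $\Sigma(\mathcal R)$ by adding one menu at a time and discarding duplicates.

For integer vectors, $s+2s'\ge b$ holds exactly when $s'\ge\lceil(b-s)/2\rceil$, rounded coordinatewise. By (2), $\mathcal L$ reaches an element of $B$ if and only if $\mathcal L'$ reaches an element of

$$B'=\bigl\{\lceil(b-s)/2\rceil: b\in B,\ s\in\Sigma(\mathcal R)\bigr\}.$$

Both $B$ and $\Sigma(\mathcal R)$ are narrow, so the vectors $b-s$ differ by at most $2W$ in each coordinate. As $\lceil(x+2W)/2\rceil=\lceil x/2\rceil+W$, the set $B'$ is narrow too. The variety of $\mathcal L'$ is still at most $K$, so we recurse on $\mathcal L'$ and $B'$.

A round costs $(W+1)^{O(r)}$ operations per menu in the current list, and the lengths of the lists add up to at most $2N$. The entries of the targets never exceed $\max\{\|b_0\|_\infty,K\Delta\}$ in absolute value. To recover a choice, store with each computed vector one way in which it arose, and copy each vector chosen in $\mathcal L'$ to the two menus it replaced. ∎

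We now pass from targets to objectives. Put $V=n\max\{1,v_{\max}\}$, so that all bundle values and shares lie in $[-V,V]$.

**Lemma 5.** *Suppose an instance is represented by $(\mathcal L,c)$, where $\mathcal L$ has at most $n$ menus and variety at most $K$. Then each bottleneck problem, and wf-MMS with known shares, can be solved by $O(\log(mV))$ calls to Lemma 4 and $O(mV\log(mV))$ further operations. Each call has $O(mV)$ menus, variety at most $K+m$, and the same $r$ and $\Delta$ as $\mathcal L$.*

*Proof.* The optimum of a bottleneck problem is one of the $m(2V+1)$ numbers $h_i(u)$ with $u$ an integer in $[-V,V]$. For such a candidate $\theta$, let $\varphi_i$ be the least integer $u\in[-V,V]$ with $h_i(u)\ge\theta$, or $V+1$ if there is none. As $h_i$ is nondecreasing, an objective value of at least $\theta$ is attainable exactly when $\mathcal L$ reaches $(\varphi,c)$. Sort the candidates and use binary search. If the smallest one fails, no allocation is feasible.

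For wf-MMS, append to $\mathcal L$ a number $z$ of copies of the menu $\{e_1,\dots,e_m\}$ of the first $m$ unit vectors. Each copy is a coupon worth $1$ to any one machine. The longer list reaches $(\mu,c)$ exactly when $\mathcal L$ reaches $(\mu-w,c)$ for some $w\in\mathbb Z_{\ge0}^m$ with $\sum_iw_i=z$. This says that some feasible allocation has total shortfall at most $z$. Find the least such $z\in[0,2mV]$ by binary search. ∎

**Theorem 6.** *The shares can be computed, and all four problems solved, with $f(m,g_{\max},v_{\max})\cdot n\log^2n$ arithmetic operations, for a computable function $f$.*

*Proof.* Apply Lemmas 2, 4 and 5 once for each share and once more for the desired objective. ∎

*Remark.* The variety bound in Lemma 2 is crude. A menu is determined by the size $g\le g_{\max}$ of its group, by $mg$ values, and by the at most $g$ set families that the inequalities (1) define. By Chow's theorem [5], a family $\{S\subseteq[g]:\sum_{j\in S}w_j\le D\}$ is determined by its cardinality and the number of its members containing each $j$. There are thus $2^{O(g^2)}$ such families, and the same algorithm has $f=2^{O(mg_{\max}^3)}(v_{\max}+2)^{O(m^2g_{\max})}$. The $n$-fold solver used in [13] contributes only a factor $(mg_{\max}v_{\max})^{O(m^2)}$ beyond the enumeration of assignments.

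## 5 FPT algorithm with parameters $m,\#d,v_{\max},p_{\max}$

Only the menus change. Each job now chooses a machine, and additional coordinates enforce the deadlines.

**Theorem 7.** *The shares can be computed, and all four problems solved, with $(\#d+p_{\max}+v_{\max}+1)^{O(m^2\,\#d)}\cdot n\log^2n$ arithmetic operations.*

*Proof.* Use $r=m+m\cdot\#d$ coordinates: one for each machine $i$, and one for each triple $(i,G,D)$ with $(G,D)\in\mathcal D$. The menu of a job $j$ in group $G$ is $\{a_{j,1},\dots,a_{j,m}\}$, where $a_{j,i}$ stands for giving $j$ to machine $i$. This vector has

- the entry $v_i(j)$ in coordinate $i$,
- the entry $-p_j$ in each coordinate $(i,G,D)$ with $D\ge d_j$,
- zeros elsewhere.

If several machines give the same vector, it may stand for any of them.

The sum of the vectors of an allocation has $v_i(\mathcal J_i)$ in coordinate $i$. In coordinate $(i,G,D)$ it has the negative of the left-hand side of (1) for $S=\mathcal J_i$. Setting $c_{(i,G,D)}=-D$, we therefore obtain a representation with $\Delta=\max\{1,p_{\max},v_{\max}\}$.

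The menu of $j$ depends only on $(G,d_j)$, on $p_j$, and on $v_1(j),\dots,v_m(j)$. So the variety is at most

$$K=m\cdot\#d\,(p_{\max}+1)(2v_{\max}+1)^m.$$

Hence $(2(K+m)\Delta+1)^{O(r)}=(\#d+p_{\max}+v_{\max}+1)^{O(m^2\,\#d)}$. Apply Lemmas 4 and 5 once for each share and once more for the desired objective. ∎

All numbers in these algorithms have bit length polynomial in $|I|$ and $\log(K\Delta)$. Theorems 1, 6 and 7 therefore prove Meta-Theorem 1.

## 6 Hardness Results

We turn to the target problem, and use two NP-hard problems [9]. *Partition* asks whether positive integers of total $2T$ have a subcollection of sum $T$. *Exact Cover by 3-Sets* asks whether a family of triples over $3q$ elements contains $q$ disjoint triples. The Partition reductions below are those of [13]. The exact cover reduction follows the pattern of Lenstra, Shmoys and Tardos [18].

**Theorem 8.** *For each of the sets $\{m,\#d,p_{\max}\}$, $\{m,g_{\max}\}$, $\{m,\#d,v_{\max}\}$, $\{\#d,p_{\max},v_{\max}\}$ and $\{v_{\max},g_{\max}\}$, the target problem is NP-hard even when all parameters in the set are bounded by constants.*

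*Proof.* Given a Partition instance, take two machines and one job for each number $s_j$. For the first two sets, let $p_j=d_j=0$, let both machines value job $j$ at $s_j$, and set both targets to $T$. Every allocation is feasible, so we may use one group or singleton groups as required. For the third set, use one group with $p_j=s_j$ and $d_j=T$, and let all values and targets be $0$. In each case the targets can be met exactly when the numbers split evenly.

For the last two sets, take an exact cover instance with $m\ge q$ triples, and create a machine for each triple. Each element is a job worth $1$ to the triples containing it and $0$ to the others. Add $m-q$ dummy jobs worth $3$ to everyone. All targets are $3$. All processing times and deadlines are $0$, so again we may choose the groups freely.

If the targets are met, at least $q$ machines have no dummy. Each of them holds its own three elements, so these triples are disjoint. Conversely, given $q$ disjoint triples, give them their elements and give every other machine a dummy. ∎

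For the remaining set $\{m,p_{\max},v_{\max}\}$, the reduction in [13] creates $2s$ jobs for each number $s$ of a Partition instance, so it does not run in polynomial time. In fact, for constant values of these parameters the target problem is in P. Process the jobs group by group in order of deadline, and keep all attainable combinations of machine values and loads in the current group. There are at most $((np_{\max}+1)(2nv_{\max}+1))^m$ of them.

The idea of that reduction, to force a batch of short jobs onto one machine, still gives a parameterized lower bound.

**Theorem 9.** *The target problem is W[1]-hard for the parameter $m$, even with one group, identical valuations, $p_{\max}=2$ and $v_{\max}=1$.*

*Proof.* Deciding whether items of positive integer sizes $s_1,\dots,s_k$ fit into $m$ bins of capacity $C$ is W[1]-hard for the parameter $m$, even when all numbers are written in unary [12]. Rejecting overfull instances and padding the others with items of size $1$, we may assume that $\sum_ts_t=mC$.

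Put $T=2mC$ and cut $[0,T]$ into consecutive windows of lengths $2s_1,\dots,2s_k$. Tile each window $m$ times: once by *paid* intervals of length $2$, and $m-1$ times by unpaid intervals of lengths $1,2,\dots,2,1$. Each interval becomes a job, with its length as processing time and its right end as deadline. Paid jobs are worth $1$ to every machine and unpaid jobs are worth $0$. Every target is $C$. The construction has polynomial size.

The total processing time is $mT$, so a feasible schedule keeps every machine busy throughout $[0,T]$. Let job $j$ finish at time $\tau_j\le d_j$. Both the schedule and the tilings cover $[0,T]$ exactly $m$ times. Integrating $x\,dx$ over their intervals gives

$$\sum_jp_j\Bigl(\tau_j-\frac{p_j}2\Bigr)=\frac{mT^2}2=\sum_jp_j\Bigl(d_j-\frac{p_j}2\Bigr).$$

Hence $\tau_j=d_j$ for all $j$, and every job runs in its own interval.

At an even time strictly inside a window, the only job that ends and the only job that starts are both paid. So all $s_t$ paid jobs of window $t$ go to one machine. Conversely, we may choose that machine freely in each window and give the other tilings to the other machines.

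The attainable value vectors are thus the vectors of bin loads. These sum to $mC$, so all are at least $C$ exactly when all are at most $C$. ∎

Apart from $\{m,p_{\max},v_{\max}\}$, every proper subset of one of the three parameter sets lies in a set listed in Theorem 8. Together with Theorem 9, this proves Meta-Theorem 2.
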